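# EXACT CONVERGENCE CONDITIONS FOR THE REGULARIZED CONTINUOUS CONDITIONAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaćimović and Geary gave sufficient conditions under which the continuous conditional gradient method, combined with Tikhonov regularization and a penalty function, converges to the normal solution of a convex problem with inexact gradients. We replace them by conditions that are necessary and sufficient for convergence on all continuously differentiable convex problems with a saddle point on bounded sets in Hilbert space. The criterion applies when the relative error is bounded and the regularization and penalty parameters are monotone and regular, in a sense that includes all parameters allowed by the earlier theorem. It covers the borderline cases. In one of them the trajectory converges strongly while the residuals keep the optimal order of the unregularized method. When the penalty grows more slowly than the largest permitted order, we also characterize the a priori stopping rules that define a regularizing operator.

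**Keywords:** Continuous methods, conditional gradient, regularization, penalty function, convergence criterion.

## 1. INTRODUCTION

We are concerned with the problem

$$J(u)\to\inf,\quad u\in U=\{u\in U_0:\ g_i(u)\le0,\ 1\le i\le m;\ \ g_i(u)=0,\ m<i\le l\},\tag{1.1}$$

where $U_0$ is a closed bounded convex subset of a real Hilbert space $H$. We call the problem *admissible* if:

- $J$ and the $g_i$ are continuously Fréchet differentiable on $U_0$, and the $g_i$ are bounded there;
- $J,g_1,\dots,g_m,|g_{m+1}|,\dots,|g_l|$ are convex on $U_0$;
- the Lagrange function has a saddle point.

Let $J_*$ be the optimal value, $U_*$ the solution set, and $u_*$ the normal solution, that is, the element of $U_*$ of least norm. For a fixed $p>1$, and with $[r]_+=\max\{r,0\}$, put

$$P(u)=\sum_{i\le m}[g_i(u)]_+^p+\sum_{i>m}|g_i(u)|^p,\qquad T(u,t)=J(u)+A(t)P(u)+\tfrac12\alpha(t)\|u\|^2 .$$

The gradients $J'(u),P'(u)$ are available only through approximations $J'_u(u,t),P'_u(u,t)$, each with an error of norm at most $\delta(t)$. A *trajectory* of the regularized continuous conditional gradient method is a locally absolutely continuous function $u:[0,\infty)\to U_0$ such that, for almost all $t$,

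$$u'(t)=\beta(t)(w(t)-u(t)),\qquad w(t)\in U_0,\qquad u(0)=u_0,\tag{1.2}$$

$$\langle J'_u(u(t),t)+A(t)P'_u(u(t),t)+\alpha(t)u(t),\ w(t)-v\rangle\le\varepsilon(t)\quad\text{for all }v\in U_0.\tag{1.3}$$

Throughout, $\alpha,A\in C^1[0,\infty)$, $\beta,\varepsilon,\delta\in C[0,\infty)$, and

$$\alpha,\beta>0,\qquad A,\varepsilon,\delta\ge0,\qquad A\not\equiv0,\qquad \alpha'\le0\le A'.$$

We say that *the method converges* if $\|u(t)-u_*\|\to0$ for every admissible problem in every $H$, every $u_0$, all approximations and every trajectory. For $t$ with $A(t)>0$ we use the notation

$$h(t)=\exp\int_0^t\beta,\qquad k=h\Big(\frac\alpha A\Big)^{1/p},\qquad \eta=\frac{\varepsilon+(1+A)\delta}{\alpha},$$

$$a=-\frac{\alpha'}{\alpha\beta},\qquad b=\frac1{p\beta}\Big(\frac{A'}A-\frac{\alpha'}\alpha\Big).$$

The method is due to Jaćimović and Geary. Their main theorem [6, Theorem 3.1] gives convergence, uniform with respect to the approximations, when $\alpha$ is convex, $A$ is concave, $\beta\in C^1$, and

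$$\alpha\to0,\quad \alpha^{p-1}A\to\infty,\quad \eta\to0,\quad \frac{|\alpha'|+A'}{\alpha\beta}\to0,\quad \frac{\beta'}{\beta^2}\to0.\tag{1.4}$$

Two points in our reading of [6] should be noted. The limit of $\alpha A^{1/(p-1)}$ appears there as $0$. This has to be read as the first two conditions in (1.4), since otherwise the assertion fails by Theorem 3.1 below. Also, convexity of $|g_i|$, $i>m$, is the usual assumption that makes $T$ convex, which [6] uses.

We show that the exact conditions are

$$\lim_{t\to\infty}\alpha(t)=0,\qquad \liminf_{t\to\infty}\alpha^{p-1}(t)A(t)>0,\tag{C1}$$

$$\liminf_{t\to\infty}k(t)>0,\tag{C2}$$

$$\lim_{\tau\to\infty}\ \sup_{t\ge\tau}\ \frac1{k(t)}\int_\tau^t\beta k\eta=0.\tag{C3}$$

The first two say that $\alpha\to0$ and $C^{-1}\alpha^{1-p}\le A\le C\alpha h^p$ for some $C$ and all large $t$.

**Definition 1.1.** The parameters are *regular* if $a(t)$ and $b(t)$ have limits $a_\infty,b_\infty\in[0,\infty]$ and, in the case $b_\infty=1$, the functions $a$, $b$ and $\alpha^{p-1}A$ are monotone for large $t$.

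For regular parameters, (C1)–(C3) are sufficient (Theorem 2.1). Without any regularity, (C1) and (C2) are necessary, and so is (C3) when $\eta$ is bounded (Theorem 3.1). Conditions (1.4) imply $a_\infty=b_\infty=0$, $k\to\infty$ and (C1)–(C3), so the theorem of [6] is a special case. They force $\alpha$ to decrease more slowly than every negative power of $h$, whereas the true limit is $\alpha=1/h$, and it is attained. The requirement $\alpha^{p-1}A\to\infty$ also turns out to be unnecessary.

Iterative regularization of the conditional gradient method goes back to Vasil'ev and Jaćimović [9]. The closest later result known to us is that of Giang-Tran, Ho-Nguyen and Lee [3]. They treat an iterative method in $\mathbb R^n$ with exact Lipschitz gradients, a general convex stabilizer and no functional constraints. Their sufficient conditions include a discrete form of the existence of $a_\infty$. For their open-loop steps they also require, in our notation, $\alpha\sqrt h\to\infty$, which absorbs a discretization error absent here. Our argument for $b_\infty<1$ follows the same order as theirs: first the residual is bounded, then the stabilizer. Inexact iterative methods with affine constraints are studied in [8], and the unregularized flow in [2]. We know of no earlier necessary conditions for (1.2), (1.3), and of no treatment of the case $b_\infty=1$.

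In that case comparison with a solution is not enough, and we test (1.3) against a point built from the future of the trajectory. This device was suggested by the decay of the gap function along best response dynamics, due to Hofbauer and Sandholm [4] and used in [5]. Our version needs neither second derivatives nor exact minimization. Comparing iterates with other iterates is also familiar from last-iterate estimates for subgradient methods [7].

## 2. SUFFICIENT CONDITIONS AND THE RATE OF THE RESIDUALS

When $h\to\infty$, as (C1) and (C2) imply, we use the time $s=\ln h(t)$. Functions keep their names, a dot denotes $d/ds$, and $\hat f(s)=f(s+1)$. Put

$$\lambda=\frac1\alpha,\qquad \nu=\Big(\frac A\alpha\Big)^{1/p},\qquad \rho=[1-b]_+,\qquad c=\frac e{e-1},\qquad \gamma=c-1=\frac ce<\frac35 .$$

Then $\dot u=w-u$, $\dot\lambda=a\lambda$, $\dot\nu=b\nu$ and $k=e^s/\nu$. Conditions (C1), (C2) become $\lambda\to\infty$, $\lambda\le C\nu$, $\nu\le Ce^s$. "Integrable" means integrable with respect to $s$ near $+\infty$. Two lemmas prepare the main theorem.

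**Lemma 2.1.** *Every trajectory satisfies $u+c(\hat u-u)\in U_0$ for all $s\ge0$.*

**Proof:** Solving $\dot u=w-u$ on $[s,s+1]$ gives

$$u+c(\hat u-u)=c(\hat u-u/e)=\int_s^{s+1}ce^{\tau-s-1}w(\tau)\,d\tau .$$

The weight has integral one, and $U_0$ is closed and convex. ∎

**Lemma 2.2.** *Let the parameters be regular and satisfy (C1)–(C3). Then:*

a) *$a_\infty\le b_\infty\le1$ and $\frac d{ds}(\lambda/\nu)\to0$. The function $[b-1]_+$ is integrable, and for large $s$ the ratio of $k(s)$ to $\exp\int^s\rho$ lies between two positive constants.*

b) *If $b_\infty=1$, then $[a-b]_+$, $|\frac d{ds}(\lambda/\nu)|$, $|\hat a-a|$ and $|\hat b-b|$ are integrable.*

c) *$\int_s^{s+1}\eta\to0$, and for each $\theta>0$*

$$\Gamma_\theta(S):=\sup_{s\ge S}\int_S^s\exp\Big(-\theta\int_\tau^s\rho\Big)\eta(\tau)\,d\tau\to0\quad(S\to\infty).$$

**Proof:** The functions $\ln(\lambda/\nu)$ and $-\ln k$ are bounded above and have derivatives $a-b$ and $b-1$. Hence $a_\infty\le b_\infty\le1$. Either $a-b\to0$ or $\lambda/\nu\to0$, so $(a-b)\lambda/\nu\to0$. The function $b-1$ is eventually of one sign and its primitive is bounded above, so $[b-1]_+$ is integrable. This proves a). The same argument applies to $a-b$ in b). The other claims in b) hold because $\lambda/\nu$, $a$, $b$ are bounded and eventually monotone.

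For c), divide $[S,s]$, starting from the right, into intervals on which $\int\rho=1$, with $\int\rho\le1$ on the last one. By a), $k$ changes by a bounded factor on each of them. By (C3), the integrals of $\eta$ over these intervals tend to zero uniformly as $S\to\infty$. The exponential weight on the $j$-th interval is at most $e^{-\theta(j-1)}$, so $\Gamma_\theta(S)\to0$. Finally, $\rho\le1$ gives $\int_s^{s+1}\eta\le e\Gamma_1(s)$. ∎

We use c) as follows. If $\dot X\le\theta\rho(K-X)+C\eta+f$ on $[S,\infty)$, with a constant $K\ge0$ and a function $f\ge0$, then

$$X(s)\le X(S)\exp\Big(-\theta\int_S^s\rho\Big)+K+C\Gamma_\theta(S)+\int_S^sf.\tag{2.1}$$

**Theorem 2.1.** *Suppose that*

a) *problem (1.1) is admissible;*

b) *the parameters are regular and satisfy (C1)–(C3).*

*Then every trajectory of (1.2), (1.3) satisfies*

$$\|u(t)-u_*\|\to0,\qquad |J(u(t))-J_*|=O(\alpha(t)),\qquad P(u(t))=O\big(\alpha(t)/A(t)\big).\tag{2.2}$$

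*If $k(t)\to\infty$, the convergence is uniform over all approximations and all trajectories starting at $u_0$.*

**Proof:** We write $C$ for constants, $o(1)$ for functions of $s$ tending to zero, and $\iota$ for nonnegative integrable functions. They may change from line to line, but they depend only on the problem, $u_0$ and the parameters. Inequalities are asserted for (almost) all $s$ beyond a threshold depending only on the same data.

*Step 1. Splitting the Tikhonov function.* The function $q=P^{1/p}$ is convex, being the $\ell^p$-norm of a vector of nonnegative convex functions. The saddle point inequality shows that for some $\Lambda\ge0$

$$r(v):=J(v)-J_*+\Lambda q(v)\ge0,\qquad v\in U_0 .$$

We take the **least** such $\Lambda$. Put

$$\kappa=\Lambda\lambda/\nu,\qquad Q_*=(\kappa/p)^{1/(p-1)},\qquad \psi(s,Q)=Q^p-\kappa Q+(p-1)Q_*^p .$$

The convex function $\psi(s,\cdot)$ on $[0,\infty)$ has minimum $0$ at $Q_*$. By (C1), $Q_*\le\bar Q$ for some constant $\bar Q>0$. Along a trajectory define

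$$x=\tfrac12\|u\|^2-\tfrac12\|u_*\|^2,\qquad y=\lambda r(u),\qquad Q=\nu q(u),\qquad z=\psi(s,Q),$$

$$E=y+z,\qquad N=x+E,\qquad \psi_Q=pQ^{p-1}-\kappa,\qquad d=\bar Q\,[-\psi_Q]_+ .$$

Then $y,z,d\ge0$, $|x|\le C$ and $Q^p\le C(1+z)$. Convexity gives $z\le\psi_Q(Q-Q_*)$, whence

$$-\psi_QQ\le d-z.\tag{2.3}$$

If $E\le C$, then $q(u)\le C/\nu\to0$ and $r(u)\le C/\lambda\to0$. The set $U_0$ is weakly compact, and $q$, $r$ and the norm are weakly lower semicontinuous. So, for $s_n\to\infty$ and any trajectories $u_n$, all weak cluster points of $u_n(s_n)$ lie in $U_*$. Consequently

$$E\le C\quad\text{implies}\quad x\ge-o(1).\tag{2.4}$$

Since $\lambda(J(u)-J_*)=y-\kappa Q$ and $\nu^pP(u)=Q^p$, the bound $E\le C$ gives both rates in (2.2). If also $x\to0$, the only weak cluster point is $u_*$ and the norms converge, so the convergence is strong. It is uniform if $x\to0$ uniformly. It therefore suffices to prove that $E\le C$ and $x\to0$, the latter uniformly when $k\to\infty$.

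Let $G=\lambda J'(u)+\nu^pP'(u)+u$. By (1.3) and the boundedness of $U_0$,

$$\langle G,w-u\rangle\le\langle G,v-u\rangle+C\eta,\qquad v\in U_0.\tag{2.5}$$

This holds from the initial time on. With $v=u$ it gives $\frac d{dt}T(u(t),t)\le C\beta\alpha\eta+A'\sup P$. Thus, at each fixed large $S$, the value $E(S)$ is bounded uniformly over the trajectories.

We have $N=\lambda(J(u)-J_*)+\nu^pP(u)+x+(p-1)Q_*^p$ and $\dot\kappa=(a-b)\kappa$. Differentiation gives

$$\dot N=\langle G,w-u\rangle+ay+b\psi_QQ-\dot\kappa(Q-Q_*).\tag{2.6}$$

Convexity of $q$ gives $\langle P'(u),v-u\rangle\le pq(u)^{p-1}(q(v)-q(u))$. Hence, for $v\in U_0$,

$$\langle G,v-u\rangle\le\lambda(J(v)-J(u))+pQ^{p-1}(\nu q(v)-Q)+\tfrac12\|v\|^2-\tfrac12\|u\|^2.\tag{2.7}$$

*Step 2. Comparison with points near $u_*$.* We claim that

$$\langle G,w-u\rangle\le-x-y-\psi_QQ-2d+o(1)+C\eta.\tag{2.8}$$

If $\psi_Q\ge0$, take $v=u_*$ in (2.5) and (2.7). If $\psi_Q<0$, then $\Lambda>0$. Fix $\theta\in(0,\Lambda)$. By minimality of $\Lambda$ there is $v_0\in U_0$ with $J(v_0)-J_*<-(\Lambda-\theta)q(v_0)$, and necessarily $q(v_0)>0$. The point

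$$v=u_*+\frac{2\bar Q}{\nu q(v_0)}(v_0-u_*)$$

lies in $U_0$ for large $s$ and tends to $u_*$. By convexity,

$$\nu q(v)\le2\bar Q,\qquad \lambda(J(v)-J_*)\le-2\bar Q\kappa+2\bar Q\theta\lambda/\nu .$$

So the right side of (2.7) is at most $-x-y+\psi_Q(2\bar Q-Q)+C\theta+o(1)$, with $C$ independent of $\theta$. Since $\theta$ is arbitrary, (2.8) follows.

Insert (2.8) into (2.6). Using (2.3), $0\le\rho\le1$, $\dot\kappa\to0$ and $[b-1]_+\to0$, we obtain

$$\dot N\le-x-(1-a)y-\rho z-d+o(1)(1+E)+C\eta.\tag{2.9}$$

*Step 3. The case $b_\infty<1$.* Here $\rho$ has a positive limit and $1-a\ge\rho-o(1)$. Therefore

$$\dot N\le-x-\tfrac12\rho E+o(1)+C\eta=-\tfrac12\rho N-(1-\tfrac12\rho)x+o(1)+C\eta .$$

As $x$ is bounded, (2.1) gives $N\le C$, and so $E\le C$. By (2.4), we may now apply (2.1) with any $K>0$, provided $S$ is large. Thus $x\le N\le o(1)$, and this case is finished.

From now on $b_\infty=1$, so $\rho\to0$. Gronwall's inequality, applied to (2.9) with Lemma 2.2 c), gives

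$$\max_{[s,s+1]}E\le C(1+E(s)).\tag{2.10}$$

Integrating (2.9), we then find

$$\hat N+\int_s^{s+1}\big(x+(1-a_\infty)y\big)\le N+o(1)(1+E).\tag{2.11}$$

*Step 4. Comparison with the future.* Use the point of Lemma 2.1 in (2.5), and then $v=\hat u$ in (2.7). This yields

$$\langle G,w-u\rangle\le c\Big[\hat x-x+\frac\lambda{\hat\lambda}\hat y-y+\psi_Q\Big(\frac\nu{\hat\nu}\hat Q-Q\Big)\Big]+C\eta .$$

By monotonicity of $a$ and $b$,

$$|\lambda/\hat\lambda-e^{-a}|\le|\hat a-a|,\qquad |\nu/\hat\nu-e^{-b}|\le|\hat b-b| .$$

By (2.10), $\hat y+|\psi_Q|(Q+\hat Q)\le C(1+E)$. Put $n(\theta)=c(1-e^{-\theta})-\theta$. Then (2.6) and Lemma 2.2 b) give

$$\dot N\le c\big[\hat x-x+e^{-a}(\hat y-y)+e^{-b}\psi_Q(\hat Q-Q)\big]-n(a)y-n(b)\psi_QQ+C\eta+\iota(1+E).$$

The derivative of $\psi$ with respect to $\kappa$ is $Q_*-Q$, and $|\hat\kappa-\kappa|$ is integrable. So, by convexity,

$$\psi_Q(\hat Q-Q)\le\psi(s,\hat Q)-z\le\hat z-z+\iota(1+E).$$

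Next, $n(0)=n(1)=0$ and $\frac12\le-n''\le2$ on $[0,1]$. Hence

$$\tfrac14\theta(1-\theta)\le n(\theta)\le\theta(1-\theta),\qquad 0\le\theta\le1 .$$

The functions $1-\rho$ and $a^\circ=\min\{a,b,1\}$ differ from $b$ and $a$ by integrable functions. They satisfy $\rho/8\le n(1-\rho)\le\rho$ and $n(a^\circ)\ge a^\circ\rho/4$. With $\Phi=c(x+e^{-a}y+e^{-b}z)$, these facts and (2.3) give

$$\dot N\le\hat\Phi-\Phi+\rho\big(d-\tfrac14a^\circ y-\tfrac18z\big)+C\eta+\iota(1+E).\tag{2.12}$$

Define

$$V(s)=N(s)-\int_s^{s+1}(1-\rho)\Phi .$$

Then $\dot V=\dot N-(1-\rho)(\hat\Phi-\Phi)+(\hat\rho-\rho)\hat\Phi$, and the last term is at most $\iota(1+E)$. Add (2.9) and (2.12) with weights $\rho$ and $1-\rho$. The terms containing $d$ have a nonpositive sum. The coefficient of $-\rho y$ tends to $1-\frac34a_\infty\ge\frac14$, and that of $-\rho z$ tends to $\frac18$. Therefore

$$\dot V\le-\rho\big(x+\tfrac1{10}E\big)+o(1)\rho+C\eta+\iota(1+E).\tag{2.13}$$

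To recover $N$ from $V$, note that by (2.10)

$$V+\gamma\int_s^{s+1}N=N-\int_s^{s+1}\big(x+c(e^{-a_\infty}-e^{-1})y\big)+R,\qquad |R|\le o(1)(1+E).$$

Convexity of the exponential gives $0\le c(e^{-a_\infty}-e^{-1})\le1-a_\infty$. Together with (2.11), this shows that

$$\hat N-o(1)(1+E)\ \le\ V+\gamma\int_s^{s+1}N\ \le\ N-\int_s^{s+1}x+o(1)(1+E).\tag{2.14}$$

*Step 5. Boundedness.* Let $\bar E(s)=\max_{[S,s]}E$. Since $\Phi\ge-C$, we have $V\le E+C$. Hence (2.13) and (2.1) imply

$$V(s)\le C(1+E(S))+\bar E(s)\int_S^\infty\iota,\qquad s\ge S .$$

The left inequality in (2.14) gives $E(s+1)\le C+V(s)+(\gamma+o(1))\bar E(s+1)$. Fix $S$ so large that $\gamma+o(1)+\int_S^\infty\iota\le\frac34$ on $[S,\infty)$. Using (2.10) on $[S,S+1]$, we conclude that

$$\bar E(s)\le C(1+E(S))+\tfrac34\bar E(s),\qquad s\ge S.$$

Thus $E\le C$.

*Step 6. Convergence.* Now $N$ and $V$ are bounded. By (2.4), $x\ge-o(1)$, so $V\le N+o(1)$. Inequality (2.13) becomes

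$$\dot V\le\tfrac1{10}\rho\,(o(1)-V)+C\eta+\iota.\tag{2.15}$$

Suppose $\int^\infty\rho=\infty$, which by Lemma 2.2 is equivalent to $k\to\infty$. Then (2.1) gives $V\le o(1)$. Let $L$ be the upper limit, as $s\to\infty$, of the supremum of $N(s)$ over all trajectories. By (2.14), $L\le\gamma L$. So $L\le0$, and $x\to0$ uniformly.

Suppose instead that $\rho$ is integrable. Then so is $\eta$, by Lemma 2.2 c). By (2.15), the derivative of the bounded function $V$ has an integrable majorant, so $V$ has a limit $V_\infty$. The two sides of (2.14) give

$$\limsup N\le V_\infty+\gamma\limsup N,\qquad \liminf N\ge V_\infty+\gamma\liminf N .$$

Hence $N$ converges, and (2.11) yields $\limsup\int_s^{s+1}x\le0$. Since $x$ is Lipschitz in $s$ and $x\ge-o(1)$, we get $x\to0$. Theorem 2.1 is proved. ∎

**Corollary 2.1.** *Let (1.1) be admissible, $h\to\infty$, $\alpha=1/h$, $A=h^{p-1}$ and $\int_0^\infty\beta(h\varepsilon+h^p\delta)\,dt<\infty$. Then every trajectory converges in norm to $u_*$, and*

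$$|J(u(t))-J_*|+P(u(t))^{1/p}=O(1/h(t)).$$

**Proof:** Here $a=b=k=\alpha^{p-1}A=1$ and $\int_0^\infty\beta\eta\,dt<\infty$, so Theorem 2.1 applies. ∎

The order $1/h$ is the one obtained in [6, (2.6)] for the exact method without regularization or penalty. No choice of $\alpha$ and $A$ improves it, because $J(u)=u$, $U=U_0=[0,1]$, $u_0=1$ gives $u(t)\ge1/h(t)$.

## 3. NECESSITY OF THE CONDITIONS

We use the following standard fact [1, Chapter 2]. If $F(s,v)$ is a bounded upper semicontinuous map with nonempty compact convex values in $\mathbb R^n$, then $\dot v\in F(s,v)-v$ has a global solution from each initial point. It applies when $F$ is the set of minimizers, over a segment or a square, of a linear function depending continuously on $(s,v)$. A solution starting in that segment or square stays there.

The main counterexamples use one family of functions. Fix a convex $f\in C^1(\mathbb R)$ with $f=0$ on $(-\infty,1]$ and $f'=1$ on $[2,\infty)$. Let $\sigma_n=2^{-n-1}$. Given positive numbers $1=\ell_0\ge\ell_1\ge\ell_2\ge\dots$, put

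$$\varphi(\xi,\zeta)=\sum_{n\ge1}\sigma_n\ell_n\,f(\zeta/\ell_n-\xi).$$

The differentiated series converges uniformly, so $\varphi$ is convex and $C^1$ on $\mathbb R^2$. On $[0,1]^2$ we have $\varphi\ge0$, $\varphi(\xi,0)=0$, $0\le\varphi_\zeta\le\frac12$, and

$$\varphi\le2\sigma_n\zeta,\quad \varphi_\zeta\le2\sigma_n\qquad\text{if }\zeta\le\ell_{n-1},\tag{3.1}$$

$$\varphi\ge\sigma_n\ell_n,\quad \varphi_\xi\le-\sigma_n\ell_n\qquad\text{if }\zeta\ge4\ell_n.\tag{3.2}$$

Indeed, in (3.1) the first $n-1$ terms vanish together with their derivatives, and (3.2) follows from the $n$-th term alone.

**Lemma 3.1.** *Let $r\ge1$, and let $\mu(s)\ge0$ be nondecreasing. Let $(\xi(s),\zeta(s))\in[0,1]^2$ be locally absolutely continuous, with $\dot\zeta\ge-\zeta$, and with $\dot\xi=1-\xi$ almost everywhere on the set where $\mu\,(\varphi^r)_\xi+\xi<0$. If*

$$s_n\to\infty,\qquad \zeta(s_n)\ge4e\ell_n,\qquad \mu_0:=\inf_n\mu(s_n)(\sigma_n\ell_n)^r>0,$$

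*then $\xi(s)$ does not tend to zero.*

**Proof:** On $[s_n,s_n+1]$ we have $\zeta\ge4\ell_n$, so $\mu(\varphi^r)_\xi\le-\mu_0$ by (3.2). Either $\xi\ge\mu_0$ somewhere on this interval, or $\dot\xi=1-\xi$ on it and $\xi(s_n+1)\ge1-1/e$. ∎

**Theorem 3.1.** *Suppose that the method converges; regularity is not assumed. Then:*

a) *(C1) and (C2) hold. This follows already from convergence in dimensions one and two, with exact gradients and exact linear minimization.*

b) *If $\eta$ is bounded, (C3) holds.*

**Proof:** In Steps 1–3 the gradients and the minimization are exact, which is allowed for any $\varepsilon,\delta$.

*Step 1. $h\to\infty$ and $\alpha\to0$.* For $J=0$, $U=U_0=[0,1]$ and $u_0=1$, we have $u_*=0$ and $u\ge1/h$. So $h\to\infty$, and we may use the time $s$. If $\alpha\ge\alpha_0>0$, take $J(u)=-\alpha_0u$ and $U=U_0=[1,2]$. Then $u\equiv1$ is a trajectory, whereas $u_*=2$. Thus $\alpha\to0$, and hence $\lambda,\nu\to\infty$.

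*Step 2. The rest of (C1).* Suppose $\liminf\alpha^{p-1}A=0$. On $U_0=[0,1]^2$, minimize $J=\varphi-\zeta$ subject to $\zeta\le0$. The origin with multiplier $1$ is a saddle point, and $u_*=0$. Put

$$\bar\zeta(s)=\min\{\tfrac12,\ (4pA)^{-1/(p-1)}\}.$$

Choose $S$ such that $A>0$ and $\alpha\le\frac12$ for $s\ge S$. If $s\ge S$ and $\zeta<\bar\zeta$, then

$$T_\zeta=\varphi_\zeta-1+pA\zeta^{p-1}+\alpha\zeta<0,$$

so $\dot\zeta=1-\zeta>\frac12$. Since $\bar\zeta$ is nonincreasing, $\zeta(s)\ge\bar\zeta(s)$ for $s\ge S+1$, whatever the $\ell_n$ are.

By assumption, $\lambda\bar\zeta$ is unbounded. Choose increasing $s_n\to\infty$, $s_n\ge S+1$, with $\sigma_n\lambda(s_n)\bar\zeta(s_n)\ge1$, and set $\ell_n=\bar\zeta(s_n)/(4e)$. Lemma 3.1 with $r=1$, $\mu=\lambda$ contradicts convergence.

*Step 3. Condition (C2).* Suppose $\liminf k=0$. On $U_0=[0,1]^2$, take $J=0$ and the constraint $\varphi\le0$. The origin with multiplier $0$ is a saddle point, and $u_*=0$. Since $T_\zeta\ge0$, there is a trajectory with $\zeta(s)=e^{-s}$. Choose increasing $s_n\to\infty$ with $k(s_n)\le\sigma_n$, and set $\ell_n=e^{-s_n}/(4e)$. Then $\nu(s_n)\sigma_n\ell_n\ge1/(4e)$. Lemma 3.1 with $r=p$, $\mu=\nu^p$ gives a contradiction.

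*Step 4. Condition (C3).* Let $\eta\le\bar\eta$, and suppose (C3) fails. The supremum in (C3) is nonincreasing in $\tau$. So there is $c_0>0$ such that for every large $S$ some $S'>S$ satisfies

$$\int_S^{S'}k\eta\,ds>c_0k(S').\tag{3.3}$$

Put $B=p2^p+1$ and $c_1=\min\{1,c_0/(2B)\}$. We construct inductively times $s_n$, numbers $\ell_n$, and a piecewise constant function $\chi$ with values in $[0,1]$. The function $\zeta$ is defined by $\dot\zeta=\chi-\zeta$, $\zeta(0)=0$. Set $s_0=0$.

At stage $n$, choose a large $S_n>s_{n-1}+1$ with

$$\sigma_n\nu(S_n)\ge\max\{1,\ \bar\eta,\ 1/\ell_{n-1}\},$$

and put $\chi=0$ on $[s_{n-1},S_n)$. Take $S_n'$ from (3.3). Recall that $k=e^s/\nu$. By lower Darboux approximation there is a step function $\chi$ on $[S_n,S_n']$ with

$$0\le\chi\le\frac{\eta}{2B\sigma_n\nu},\qquad \sigma_n\int_{S_n}^{S_n'}e^s\chi\,ds\ge\frac{c_0}{2B}k(S_n').$$

With this $\chi$ we get $\sigma_n\nu\zeta\ge c_1$ at $S_n'$. Let $s_n$ be the first time in $[S_n,S_n']$ at which $\sigma_n\nu\zeta\ge c_1$. Keep $\chi$ only on $[S_n,s_n)$, and define

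$$\ell_n=\frac{c_1}{4e\,\sigma_n\nu(s_n)}\le\ell_{n-1}.$$

This completes the stage, and the resulting sequence determines $\varphi$. On $[S_n,s_n)$ we have $\sigma_n\nu\zeta<1$, hence $\zeta\le\ell_{n-1}$. By (3.1),

$$G_\zeta:=\nu^p(\varphi^p)_\zeta+\zeta\le p2^p\sigma_n\nu+1\le B\sigma_n\nu$$

on that interval, for any $\xi\in[0,1]$. Thus $G_\zeta\ge0$ and $G_\zeta\chi\le\eta/2$ at all times.

It remains to realize $\chi$ using the permitted errors. Split the set $\{\chi>0\}$ into intervals $I_j$, finitely many per stage, such that $\chi=\chi_j$ is constant on $I_j$ and $|I_j|\le\frac12\inf_{I_j}\eta$. Let $e_j$ be the unit vectors of $\ell^2$, and take

$$H=\mathbb R\times\mathbb R\times\ell^2,\qquad U_0=[0,1]\times K,\qquad K=\overline{\operatorname{conv}}\big(\{(0,0)\}\cup\{(\chi_j,e_j)\}_j\big).$$

Write $u=(\xi,\zeta,\omega)$. Let $J=0$, with the constraint $\varphi(\xi,\zeta)\le0$. This problem is admissible, and $u_*=0$.

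Start at $u_0=0$. Let the $K$-component of $w$ be $(\chi_j,e_j)$ on $I_j$ and $(0,0)$ elsewhere. Then $\zeta$ is the function constructed above, and $0\le\omega_j\le|I_j|$. Let $\xi$ solve the scalar inclusion corresponding to exact minimization over $[0,1]$. On $I_j$ use the approximations $J'-\delta e_j$ and $P'-\delta e_j$. Elsewhere use exact gradients.

We check (1.3), divided by $\alpha$, on $K$. Outside the intervals $I_j$, the linear function $(G_\zeta,\omega)$ is nonnegative on $K$, so $(0,0)$ minimizes it. On $I_j$, the perturbed function is nonnegative at all generators of $K$ except possibly $(\chi_j,e_j)$. Its value there is

$$G_\zeta\chi_j+\omega_j-(1+A)\delta/\alpha\le\eta-(1+A)\delta/\alpha=\varepsilon/\alpha .$$

If this value is negative, it is the minimum. Otherwise the minimum is $0$. In both cases (1.3) holds, so $u$ is a trajectory.

Finally, $\zeta(s_n)\ge4e\ell_n$ and $\nu(s_n)\sigma_n\ell_n=c_1/(4e)$. Lemma 3.1 with $r=p$, $\mu=\nu^p$ shows that $u$ does not tend to $u_*$. Theorem 3.1 is proved. ∎

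Theorems 2.1 and 3.1 together give the criterion.

**Corollary 3.1.** *If the parameters are regular and $\eta$ is bounded, the method converges if and only if (C1)–(C3) hold.*

For example, let $\beta=1$, $\varepsilon=\delta=0$, $\alpha=e^{-\theta_1t}$ and $A=e^{\theta_2t}$, with $\theta_1,\theta_2\ge0$. The method converges exactly when

$$\theta_1>0,\qquad (p-1)\theta_1\le\theta_2\le p-\theta_1 .$$

None of these choices satisfies (1.4). Near the boundary, $\eta\to0$ is no longer enough. If $\beta=1$, $\alpha=(1+t)e^{-t}$ and $A=\alpha^{1-p}$, then $k=1+t$. The method converges when $\eta=o(1/t)$ and fails when $\eta=1/(1+t)$.

**Corollary 3.2.** *Consider only problems without functional constraints, omit $AP'_u$ from (1.3), and put $k=\alpha h$, $\eta=(\varepsilon+\delta)/\alpha$. Suppose that $\eta$ is bounded, that $a$ has a limit in $[0,\infty]$, and that $a$ is eventually monotone if this limit is $1$. Then the method converges if and only if $\alpha\to0$ and (C2), (C3) hold.*

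**Proof:** For sufficiency, apply Theorem 2.1 with $P=0$, $p=2$, $A=1/\alpha$, exact gradients and tolerance $\varepsilon+\delta\operatorname{diam}U_0$. For necessity, keep Step 1 of the preceding proof. In Steps 3 and 4, use $\varphi$ as the objective instead of the constraint, replace $p$ by $1$ and $\nu$ by $\lambda$, and perturb only $J'$. ∎

**Remark 3.1.** Regularity cannot simply be omitted from Theorem 2.1. Take $\beta=1$, $\varepsilon=\delta=0$ and $A=\alpha^{1-p}$, where $\alpha\to0$, $\alpha\ge e^{-t}$ and $\alpha(t-1)/\alpha(t)$ is unbounded. Then (C1)–(C3) hold. In Step 2 above, however, $\zeta(s)\ge\bar\zeta(s-1)/e$ for large $s$, and $\lambda(s)\bar\zeta(s-1)$ is unbounded. The same argument, with $\ell_n=\bar\zeta(s_n-1)/(4e^2)$, shows that the method fails.

## 4. STOPPING RULES

Suppose now that the gradient errors are bounded by a constant $\Delta>0$, and that the process is stopped at a time $t_\Delta$ chosen independently of the problem. We call the rule $\Delta\mapsto t_\Delta$ *regularizing* if, for every admissible problem and every $u_0$,

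$$\lim_{\Delta\to0}\ \sup\|u(t_\Delta)-u_*\|=0 .$$

The supremum is over all such approximations and all trajectories on $[0,t_\Delta]$. The map from the data to $u(t_\Delta)$ is then a regularizing operator.

To apply Theorem 2.1 we must continue trajectories past $t_\Delta$. A standard selection argument does this.

**Lemma 4.1.** *If $\varepsilon>0$ and the approximations are continuous in $(u,t)$, a global trajectory starts from every point of $U_0$ at every initial time.*

**Proof:** For each $(u,t)$ choose $w\in U_0$ satisfying (1.3) with $\varepsilon/2$ in place of $\varepsilon$. Since $U_0$ is bounded, the same $w$ satisfies (1.3) in a neighbourhood of $(u,t)$. The solutions $w$ of (1.3) form a convex set. A locally Lipschitz partition of unity therefore gives a locally Lipschitz selection $W(u,t)\in U_0$. Let $\Pi$ be the projection onto $U_0$. The equation $u'=\beta(W(\Pi u,t)-u)$ has a global solution because $W$ is bounded. This solution is a weighted mean of its initial point and values of $W$, so it stays in $U_0$. ∎

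**Theorem 4.1.** *Let the parameters be regular, let $k\to\infty$, and let (C1) and (C3) hold with $\delta\equiv0$. Then a rule $t_\Delta$ is regularizing if and only if*

$$t_\Delta\to\infty\quad\text{and}\quad \Delta\,\frac{A(t_\Delta)}{\alpha(t_\Delta)}\to0\qquad(\Delta\to0).\tag{4.1}$$

**Proof:** Assume (4.1), and suppose the rule is not regularizing. Then, for some problem and some $u_0$, there are $\Delta_n\to0$ and trajectories $u_n$ with $\inf_n\|u_n(s_n)-u_*\|>0$, where $s_n=\ln h(t_{\Delta_n})\to\infty$. Passing to a subsequence, we may assume $\sum\Delta_n\nu^p(s_n)<\infty$. By Lemma 4.1, continue each $u_n$ beyond $s_n$ with exact gradients and tolerance $\tilde\varepsilon=\varepsilon+\alpha e^{-s}$.

Let $\chi_n$ be continuous, with values in $[0,1]$, equal to $1$ on $[0,s_n]$ and to $0$ on $[s_n+1,\infty)$. The function $\tilde\delta=\sum\Delta_n\chi_n$ is continuous. All the $u_n$ are now trajectories of a single method, with error parameters $\tilde\varepsilon,\tilde\delta$.

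We verify (C3) for this method. For large $\tau\le s$, Lemma 2.2 gives $k(\tau)\le Ck(s)$ and $\nu(s+1)\le C\nu(s)$. Also $(1+A)/\alpha\le C\nu^p$. The term $\alpha e^{-s}$ in $\tilde\varepsilon$ adds at most $Ce^{-S}$ to $k(s)^{-1}\int_S^sk\eta$. The $n$-th term of $\tilde\delta$ adds nothing if $s_n+1<S$. Otherwise, with $s'=\min\{s,s_n+1\}$, it adds at most

$$\frac{C\Delta_n}{k(s)}\int_S^{s'}e^\tau\nu^{p-1}(\tau)\,d\tau\le C\Delta_n\frac{k(s')}{k(s)}\nu^p(s')\le C\Delta_n\nu^p(s_n).$$

The sum of these contributions is bounded by the tail of a convergent series, so (C3) holds. The uniform convergence in Theorem 2.1 now gives $u_n(s_n)\to u_*$, a contradiction.

For the converse, take $U_0=[0,1]$, $J=g_1=0$ and $u_0=1$, so that $u_*=0$. Since $u\ge1/h$, a regularizing rule must have $t_\Delta\to\infty$. Put $s_\Delta=\ln h(t_\Delta)$, and suppose that $\Delta\nu^p(s_\Delta)$ stays away from zero along a sequence $\Delta\to0$. As $b$ is eventually bounded, along this sequence $\Delta\nu^p\ge c_2$ on $[s_\Delta-1,s_\Delta]$, for some $c_2\in(0,\frac12]$. Use $J'_u=0$, $P'_u=-\Delta$ and exact minimization. On that interval $\dot u=1-u>\frac12$ whenever $u<c_2$. Hence $u(s_\Delta)\ge c_2$, and the rule is not regularizing. ∎

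The stopping rule of [6, Section 4], built from a positive function $\delta(t)$, has $t_\Delta\to\infty$ and $\Delta\le\delta(t_\Delta)$. Under (1.4) it therefore satisfies (4.1). The question raised in [6], which parameters make the regularizing operator most accurate as a function of the error level, is not settled here. It also remains open to find exact convergence conditions for parameters that are not regular.
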